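\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{Algebraic degree determines the posterior convergence rate\\ of the transfer function in non-linear latent variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-linear latent variable models are used to find a low-dimensional structure behind noisy data, but their posterior convergence theory mostly concerns the density of the observations. Recovering the structure itself under Gaussian noise of fixed size is a deconvolution problem, and the usual nonparametric rates are logarithmic. We consider the model with one $\mbox{U}(0,1)$ latent variable, responses in $\R^d$, an unknown error covariance and a squared exponential Gaussian process prior. For every simple regular true curve that is as smooth as the prior, we show that the posterior distance to the true transfer function is $n^{-D/(2D+2)+o(1)}$, where $D$ is the algebraic degree of the curve. The bound is two-sided, and no estimator improves the exponent locally. The rate is $n^{-1/4}$ for a segment or a univariate response, $n^{-1/3}$ for an arc of a conic, and nearly parametric precisely when the curve is not algebraic. For $d\ge3$ the last case includes almost every draw from the prior.
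\end{abstract}

\section{Introduction}

A non-linear latent variable model (NL-LVM) writes each observation as an unknown function of an unobserved variable plus an error,
\begin{equation}\label{eq:model}
Y_i=\mu(\eta_i)+\epsilon_i,\qquad \eta_i\sim \mbox{U}(0,1),\quad \epsilon_i\sim \mbox{N}_d(0,\Sigma),
\end{equation}
all the $\eta_i$ and $\epsilon_i$ being independent. With a Gaussian process prior on the \emph{transfer function} $\mu$, this is the density model of \citet{KD} when $d=1$. For larger $d$ it is a one-factor version of the Gaussian process latent variable model of \citet{Law}.

\citet{PBD} initiated the study of posterior convergence rates in \eqref{eq:model}. For $d=1$ they derived the minimax rate, up to a logarithm, for twice differentiable densities, and nearly parametric rates for certain Gaussian convolutions. Adaptive versions are due to \citet{Zhou} and \citet{Plum}, and \citet{KC} treated multivariate likelihood estimators. All these rates refer to the density of $Y_i$. In factor modeling and dimension reduction, which \citet{PBD} name as further uses of the model, the object of interest is $\mu$ itself.

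The literature gives little reason to expect that $\mu$ can be learned quickly. With Gaussian errors of fixed size, minimax rates are logarithmic for a mixing density of finite smoothness \citep{Fan}, for a mixing measure in Wasserstein distance \citep{DM} and for a smooth supporting manifold \citep{Gen,CGL}; see also \citet{Fef}. The general inequalities that turn density rates into rates for an infinite Gaussian mixture's mixing measure are logarithmic as well \citep{Ng,Bar}. Faster rates are known when the mixing density has an exponentially decaying Fourier transform \citep{BT}, which the compactly supported law of $\mu(\eta_i)$ cannot have. They are also known under finite-dimensional restrictions, such as finitely many atoms \citep{WY} or a support cut out by polynomials of bounded degree \citep{GS}. \citet{LK} study \eqref{eq:model} for piecewise linear $\mu$ with a fixed number of pieces.

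In this article we find the exact exponent at which the posterior learns $\mu$ under the squared exponential prior. The rate is polynomial, and the exponent is $D/(2D+2)$, where $D\in\{1,2,\ldots,\infty\}$ is the algebraic degree of the true curve. A rough count explains why. The data determine the moments of order $K$ of $\mu(\eta_i)$ with an error of about $(K!/n)^{1/2}$. A perturbation of $\mu$ that is plausible under the prior and changes sign $m$ times has size at most about $\epsilon=(m!)^{-1/2}$. Along a curve of degree $D$, a polynomial of degree $K$ can follow about $DK$ sign changes. The perturbation is therefore visible at order $K=m/D$, and it is detected when $\epsilon^{1+1/D}$ exceeds $n^{-1/2}$.

Our contributions are the following. (i) We prove matching upper and lower bounds for the posterior at every simple regular curve with the smoothness of the prior. No genericity condition is needed, $\Sigma$ is unknown, and the prior depends on neither $n$ nor $D$. (ii) The upper bound comes from a H\"older inequality between the parameters and the Hellinger distance. Its main ingredient is a polynomial of degree about $m/D$ that changes sign along the curve at $m$ arbitrary points and nowhere else. (iii) For $d\ge3$, almost every draw from the prior is recovered at rate $n^{-1/2+o(1)}$, including under the Gamma prior on the inverse-bandwidth used by \citet{PBD}. Up to $n^{o(1)}$, nothing is then lost by not observing the latent variables. The algebraic curves, which are easy to estimate when they are known to be algebraic, are exactly the hard cases when this is not known.

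Section \ref{sec:not} fixes notation, and Section \ref{sec:ass} gives the assumptions on the truth and defines the degree. The prior and the main theorems are in Section \ref{sec:model}. We prove the upper bound in Section \ref{sec:up} and the lower bounds in Section \ref{sec:low}. Section \ref{sec:special} treats special cases and Section \ref{sec:disc} describes what remains open. Four auxiliary lemmas are proved in the Appendix.

\section{Notations}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\norm{\cdot}$ for the supremum norm on $[0,1]$. The product $x\cdot y$ is the sum of the entrywise products, without conjugation for complex arguments. The Hellinger distance is $h(f,g)=\{\int(\sqrt f-\sqrt g)^2\}^{1/2}$, and $\phi_\Sigma$ is the $\mbox{N}_d(0,\Sigma)$ density. For a real polynomial $p$ on $\R^d$, $|p|_1$ is the sum of the absolute values of its coefficients. The positive constants $c,C$ may change from line to line. They, and all $O(\cdot)$ and $o(\cdot)$ terms, depend only on the truth, the prior and quantities declared fixed.

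We recall some facts on the centered Gaussian process with covariance $e^{-A(s-t)^2}$; see \citet{VZ08} for background. A vector of $d$ independent copies can be written as
\begin{equation}\label{eq:series}
\mu(z)=\sum_{j\ge0}\xi_je_j(z),\qquad e_j(z)=e^{-Az^2}\frac{(2A)^{j/2}z^j}{\sqrt{j!}},
\end{equation}
with independent $\xi_j\sim\mbox{N}_d(0,I)$. The $e_j$ form an orthonormal basis of the reproducing kernel Hilbert space $\HH_A$ of one copy, and we use the same symbol for the space of the vector. Comparing spectral densities gives
\begin{equation}\label{eq:nest}
\norm{g}_{\HH_A}\le (A/A')^{1/4}\norm{g}_{\HH_{A'}}\qquad(A'\le A).
\end{equation}
The variable $\xi_*=\sup_j|\xi_j|/(1+j)$ has sub-Gaussian tails. By the Cauchy--Schwarz inequality, $\sum_j(1+j)t^j/\sqrt{j!}\le C(1+t)^4e^{t^2/2}$ for $t\ge0$. Hence \eqref{eq:series} is an entire function and, uniformly for bounded $A$,
\begin{equation}\label{eq:growth}
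|\mu(z)|\le C\xi_*(1+|z|)^4\exp\{2A(\operatorname{Im}z)^2\}.
\end{equation}

\section{Assumptions on the true transfer function}\label{sec:ass}

The data $Y^{(n)}=(Y_1,\ldots,Y_n)$ follow \eqref{eq:model} with a fixed transfer function $\mu_0:[0,1]\to\R^d$ and a fixed positive definite covariance $\Sigma_0$. Their law is denoted by $P_0$, and $\Gamma=\mu_0([0,1])$ is the true curve.

\begin{ass}\label{ass:simple}
$\mu_0$ is one-to-one on $[0,1]$, and $\mu_0'$ does not vanish there.
\end{ass}
\begin{ass}\label{ass:entire}
$\mu_0$ extends to an entire function such that, for some $A_0,b_0,C_0>0$,
\[
|\mu_0(z)|\le C_0(1+|z|)^{b_0}\exp\{2A_0(\operatorname{Im}z)^2\}.
\]
\end{ass}
\begin{rem}
By \eqref{eq:growth}, Assumption \ref{ass:entire} holds for almost every path of the process with $A=A_0$ and for every element of $\HH_{A_0}$. Polynomials and trigonometric polynomials satisfy it for every $A_0>0$.
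\end{rem}

For a function $p$ on $\R^d$ write $\tilde p=p\circ\mu_0$. Let $\mathcal W_L$ be the linear space of the functions $\tilde p$ on $[0,1]$, where $p$ runs over the polynomials of degree at most $L$. Define
\begin{equation}\label{eq:degree}
D=\lim_{L\to\infty}\frac{\dim\mathcal W_L}{L},\qquad r=\frac{1}{2(1+1/D)}\in\Big[\frac14,\frac12\Big].
\end{equation}
The limit exists because $\dim\mathcal W_L$ is a Hilbert function and hence is eventually a polynomial in $L$ \citep[Chapter 9]{CLO}. If $\Gamma$ lies in an algebraic curve, then $D$ is the degree of the smallest such curve. Otherwise $D=\infty$ and $r=1/2$. The proofs use only the definition \eqref{eq:degree}.

Put $v=\mu_0'$ and let $N=I-vv^T/(v\cdot v)$ be the projection on the normal space. There are compactly supported $C^\infty$ maps $g:\R^d\to\R$ and $G_*:\R^d\to\R^d$ with
\begin{equation}\label{eq:tube}
g(\mu_0(x))=x,\qquad G_*(\mu_0(x))=0,\qquad \nabla G_*(\mu_0(x))=N(x)\qquad(0\le x\le1).
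\end{equation}
Indeed, for $y$ near $\Gamma$ let $\mu_0(g(y))$ be the nearest point on a slight extension of the arc, put $G_*(y)=y-\mu_0(g(y))$, and multiply both maps by a cutoff.

\section{The NL-LVM model}\label{sec:model}

The density of one observation is
\[
f_{\mu,\Sigma}(y)=\int_0^1\phi_\Sigma(y-\mu(x))\,dx=\int\phi_\Sigma(y-u)\,d\nu_\mu(u),
\]
where $\nu_\mu$ is the law of $\mu(\eta_i)$. We put $f_0=f_{\mu_0,\Sigma_0}$. The reflection $\check\mu(x)=\mu(1-x)$ gives the same density, so we measure errors by the semi-metric
\[
\rho(\mu,\mu_0)=\min\{\norm{\mu-\mu_0},\norm{\check\mu-\mu_0}\}.
\]

\subsection{Prior specification}

\begin{ass}\label{ass:mu}
Given $A$, the coordinates of $\mu$ are independent centered Gaussian processes with covariance $e^{-A(s-t)^2}$. The prior on $A$ is supported in an interval $[A_-,A_+]\subset(0,\infty)$, and $\Pi(A\ge A_0)>0$.
\end{ass}
\begin{ass}\label{ass:Sigma}
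$\Sigma$ is independent of $(A,\mu)$. For some $c_1,c_2>0$ and all small $t>0$,
\[
\Pi(|\Sigma-\Sigma_0|\le t)\ge t^{c_1},\qquad \Pi(|\Sigma|+|\Sigma^{-1}|>1/t)\le t^{c_2}.
\]
\end{ass}
A fixed $A$ is allowed, and unbounded priors on $A$ are treated in Section \ref{sec:special}. Assumption \ref{ass:Sigma} holds for an inverse-Wishart prior and for a known $\Sigma_0$. When $\Sigma_0$ is isotropic it also holds for $\Sigma=\sigma^2I$ with an inverse-Gamma prior on $\sigma$ or $\sigma^2$. The prior and the posterior are invariant under $\mu\mapsto\check\mu$.

\subsection{Posterior convergence rate for the transfer function}

\begin{thm}\label{thm:main}
Let $d\ge1$ and let Assumptions \ref{ass:simple}, \ref{ass:entire}, \ref{ass:mu} and \ref{ass:Sigma} hold. With $r$ as in \eqref{eq:degree}, for every $\kappa>0$,
\[
\Pi\big(n^{-r-\kappa}\le\rho(\mu,\mu_0)\le n^{-r+\kappa},\ \ |\Sigma-\Sigma_0|\le n^{-r+\kappa}\ \big|\ Y^{(n)}\big)\to1
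\]
in $P_0$-probability.
\end{thm}

The next theorem shows that the exponent is locally minimax over any ball of $\HH_{A_-}$ around $\mu_0$, even if $\Sigma_0$ is known.

\begin{thm}\label{thm:minimax}
Under the same assumptions, for every $\kappa>0$ there are $\mu_n$ with $\norm{\mu_n-\mu_0}_{\HH_{A_-}}\to0$ such that every sequence of estimators $\hat\mu_n$ satisfies
\[
\liminf_{n\to\infty}\ \max_{\mu\in\{\mu_0,\mu_n\}}P_{\mu,\Sigma_0}\big\{\rho(\hat\mu_n,\mu)\ge n^{-r-\kappa}/2\big\}\ge\frac12 .
\]
\end{thm}

\section{The upper bound}\label{sec:up}

Let $\cE(B)$ be the set of entire functions $\delta:\mathbb C\to\mathbb C^d$ that are real on $\R$ and satisfy $|\delta(z)|\le B\exp(3A_+|z|^2)$. The upper bound rests on a deterministic inequality.

\begin{thm}\label{thm:inv}
For all $s,\kappa>0$ there is $\epsilon_0>0$ with the following property. If $\epsilon=\norm{\mu-\mu_0}+|\Sigma-\Sigma_0|$ lies in $(0,\epsilon_0]$ and $\mu-\mu_0\in\cE(\epsilon^{-s})$, then
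\[
h(f_{\mu,\Sigma},f_0)\ge\epsilon^{1+(1+s)/D+\kappa}.
\]
\end{thm}

We separate the two mixtures by a polynomial moment. On the real line, testing a function against the polynomial with the same sign changes is a classical device \citep{KS}. So is the removal of Gaussian noise by Hermite polynomials; see \citet{WY}. Here we need a test polynomial whose degree is smaller by the factor $D$, and which detects a vector perturbation of $\mu$ together with a perturbation of $\Sigma$.

\subsection{Test polynomials}

The first two lemmas follow from classical polynomial inequalities and are proved in the Appendix.

\begin{lem}\label{lem:markov}
Fix an open set $\Omega\subset\mathbb C$ containing $[0,1]$. Let $F$ be holomorphic on $\Omega$, with $\norm F\le M$ and $|F|\le e^SM$ on $\Omega$, where $S\ge1$. Then $\norm{F^{(j)}}\le CS^{2j}M$ for $j=1,2$. If $M=\norm F$, then $|F|\ge M/2$ on a subinterval of $[0,1]$ of length $cS^{-2}$.
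\end{lem}

\begin{lem}\label{lem:zeros}
Fix $c_*>0$. Let $F$ be entire and real on $\R$, with $\norm F=1$ and $|F(z)|\le\exp(S+c_*|z|^2)$. Let $t_1,\ldots,t_m$ be its zeros in $[0,1]$, listed with multiplicity, and let $Q(x)=\prod_i(x-t_i)$. As $S\to\infty$, uniformly in $F$,
\[
m\le(2+o(1))S/\log S,
\]
and $|FQ|\ge e^{-o(S)}$ on a subset of $[0,1]$ of measure at least $1/2$.
\end{lem}

The degree enters through the next lemma. Its first step is the standard argument relating orders of vanishing to the generation of jets, familiar from the theory of Seshadri constants \citep[Section 5.1]{Laz}. Let $J_p(x)$ denote the value of $(p^2+|\nabla p|^2+|\nabla^2p|^2)^{1/2}$ at $\mu_0(x)$.

\begin{lem}\label{lem:sign}
Fix $\alpha>1/D$. There are constants $C$ and $k$ such that, for every $m\ge0$ and all $t_1,\ldots,t_m\in[0,1]$, not necessarily distinct, some polynomial $p$ satisfies:
\begin{enumerate}
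\item[(i)] $\deg p\le\alpha m+C$ and $|p|_1\le C^{m+1}$;
\item[(ii)] $\tilde p(x)/\{x^2(1-x)^2\prod_i(x-t_i)\}$ is analytic and at least $C^{-m-1}$ on $[0,1]$;
\item[(iii)] $p$ and $\nabla p$ vanish at $\mu_0(0)$ and $\mu_0(1)$;
\item[(iv)] $J_p(x)\le C(m+1)^2\zeta^{-2k}|\tilde p(x)|$ whenever $\zeta\in(0,1)$ and $x\in[0,1]$ is at distance at least $\zeta$ from $\{0,1,t_1,\ldots,t_m\}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: jets at one point.} Fix $t\in[0,1]$ and $\alpha'\in(1/D,\alpha)$. Choose $L\ge1$ with $\dim\mathcal W_L-1\ge L/\alpha'$. By linear algebra, some nonzero $\tilde q\in\mathcal W_L$ has at $t$ a zero of order $s\ge L/\alpha'$, and $s$ is finite by analyticity. Since $v(t)\ne0$, there is an affine function $l$ such that $\tilde l$ has a simple zero at $t$. For $j=is+i'$ with $0\le i'<s$, put $\pi_j=q^il^{i'}$. Then $\tilde\pi_j$ vanishes at $t$ to order exactly $j$, and $\deg\pi_j\le\alpha'j+s$. A linear combination of $\tilde\pi_0,\ldots,\tilde\pi_{j-1}$ can therefore take any prescribed derivatives of orders $0,\ldots,j-1$ at $t$.

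\emph{Step 2: removing the other zeros.} The function $\tilde\pi_j$ has finitely many zeros $t'\ne t$ in $[0,1]$. For each of them, injectivity of $\mu_0$ gives an affine $l_{t'}$ with $\tilde l_{t'}(t')=0$ and $\tilde l_{t'}(t)=1$. By Step 1 there is $q_{t'}$ of degree at most $\alpha'j+s$ such that $1-\tilde l_{t'}\tilde q_{t'}$ vanishes at $t$ to order at least $j$. Put
\[
P=\pi_j^2+\sum_{t'}(1-l_{t'}q_{t'})^2,\qquad k_t=2j .
\]
Then $\tilde P(x)/(x-t)^{k_t}$ is analytic and strictly positive on $[0,1]$. Fix $j$ so large that $2\alpha'j+2s+2\le\alpha k_t$. Then $P$ and $\pi_0,\ldots,\pi_{k_t-1}$ have degree at most $\alpha k_t$.

\emph{Step 3: splitting the multiple zero.} Write $F[u_1,\ldots,u_l]$ for divided differences, which are continuous in the nodes for smooth $F$. Let $u\in[0,1]^{k_t}$ and $u_*=(t,\ldots,t)$. The matrix $(\tilde\pi_i[u_1,\ldots,u_l])$, with $0\le i<k_t$ and $1\le l\le k_t$, is triangular with nonzero diagonal at $u=u_*$. The numbers $\tilde P[u_1,\ldots,u_l]$ vanish there. Hence for $u$ near $u_*$ there are coefficients $c_i(u)$, tending to zero as $u\to u_*$, such that $P_u=P-\sum_{i<k_t}c_i(u)\pi_i$ has $\tilde P_u[u_1,\ldots,u_l]=0$ for all $l\le k_t$. Newton's formula gives
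\[
\tilde P_u(x)=\tilde P_u[u_1,\ldots,u_{k_t},x]\prod_{l=1}^{k_t}(x-u_l).
\]
As $u\to u_*$, the first factor tends to $\tilde P(x)/(x-t)^{k_t}$ uniformly in $x$. So $t$ has a neighborhood $U_t$ in $[0,1]$ such that, uniformly over $u\in U_t^{k_t}$, this factor is bounded below by a positive constant and $|P_u|_1$ is bounded.

\emph{Step 4: multiplying.} Cover $[0,1]$ by finitely many $U_t$, and assign each $t_i$ to one that contains it. Divide the points assigned to $U_t$ into blocks of size $k_t$. The total number of points left over is bounded independently of $m$. Approximating $g$ of \eqref{eq:tube} in $C^1$ gives a polynomial $q_0$ with $\tilde q_0'\ge1/2$ on $[0,1]$. Let $p$ be the product of $P_u$ over the blocks $u$, of $q_0-\tilde q_0(t_i)$ over the leftover points, and of $|y-\mu_0(0)|^2|y-\mu_0(1)|^2$.

Properties (i)--(iii) follow, since $\mu_0$ is bi-Lipschitz on $[0,1]$. Let $k$ be the maximum of $4$ and the finitely many $k_t$. There are at most $m+1$ factors, each of bounded degree and with bounded coefficients. At a point $x$ as in (iv), each has modulus at least $c\zeta^k$. The product rule gives (iv).
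\end{proof}

For $\delta:[0,1]\to\R^d$ and a symmetric matrix $T$, define
\begin{equation}\label{eq:Lambda}
\Lambda(\psi)=\int_0^1\Big\{\delta(x)\cdot\nabla\psi(\mu_0(x))+\tfrac12T\cdot\nabla^2\psi(\mu_0(x))\Big\}\,dx .
\end{equation}
This is the derivative of a debiased moment in the direction $(\delta,T)$.

\begin{lem}\label{lem:linear}
Fix $\alpha>1/D$. Let $\delta\in\cE(e^S)$ and $\norm\delta+|T|=1$. As $S\to\infty$, uniformly in $(\delta,T)$, there is a polynomial $\psi$ with
\[
\deg\psi\le(2\alpha+o(1))S/\log S,\qquad|\psi|_1=1,\qquad|\Lambda(\psi)|\ge e^{-o(S)} .
\]
\end{lem}

\begin{proof}
\emph{Step 1: tangential and normal parts.} Put
\[
T^\perp=NTN,\qquad w=\frac{Tv}{v\cdot v}-\frac{v\cdot Tv}{2(v\cdot v)^2}\,v ,
\]
so that $T=T^\perp+vw^T+wv^T$. Write $\delta-w'=av+b$, with $a$ scalar and $b=N(\delta-w')$. We have $w\cdot\nabla^2\psi(\mu_0)v=w\cdot\{\nabla\psi(\mu_0)\}'$ and $v\cdot\nabla\psi(\mu_0)=\tilde\psi'$. Two integrations by parts give
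\begin{equation}\label{eq:parts}
\Lambda(\psi)=\big[a\psi+w\cdot\nabla\psi\big]_{x=0}^{x=1}+\int_0^1\Big(-a'\psi+b\cdot\nabla\psi+\tfrac12T^\perp\cdot\nabla^2\psi\Big)dx,
\end{equation}
where $\psi$ and its derivatives are evaluated at $\mu_0(x)$.

Suppose first that $\norm{a'}+\norm b+\norm{T^\perp}\le c_0$, for a small constant $c_0$. Then $|T|\le C(|w(0)|+c_0)$ and $\norm\delta\le C(|T|+|a(0)|+c_0)$, so the vector $(a(0),w(0))$ has length at least $c$. Let $\psi$ be $|y-\mu_0(1)|^2$ times the affine function for which $(\psi,\nabla\psi)$ at $\mu_0(0)$ is the unit vector in the direction $(a(0),w(0))$. Then $|\psi|_1\le C$, and \eqref{eq:parts} gives $|\Lambda(\psi)|\ge c-Cc_0$. For small enough $c_0$ this proves the lemma. We fix such a $c_0$ and assume from now on that $\norm{a'}+\norm b+\norm{T^\perp}>c_0$.

\emph{Step 2: reduction to one scalar function.} With $k$ from Lemma \ref{lem:sign}, put
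\[
\zeta=S^{-4},\qquad\lambda=S^{8k+9},\qquad V=(-a',\ \lambda b,\ \lambda^2T^\perp).
\]
The function $V$ takes values in the Euclidean space of triples consisting of a scalar, a vector and a symmetric matrix. If $\theta=(\theta_0,\theta_1,\theta_2)$ is uniform on the unit sphere of this space, then for each $x$ the event $|\theta\cdot V(x)|<\zeta|V(x)|$ has probability at most $C\zeta$. By Fubini's theorem we can fix a unit vector $\theta$ such that, with $\gamma=\theta\cdot V$, the set
\[
X_1=\{x\in[0,1]:|\gamma(x)|<\zeta|V(x)|\}
\]
has measure at most $C\zeta$.

Fix a bounded complex neighborhood $\Omega$ of $[0,1]$ on which $v\cdot v$ is bounded away from zero. There $V\cdot V$ is holomorphic and bounded by $C\lambda^4e^{2S}$, while $\norm V\ge c$. By Lemma \ref{lem:markov}, $|V|\ge c$ on an interval of length $cS^{-2}$. This interval is not contained in $X_1$, so $\norm\gamma\ge c\zeta$.

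The function $(v\cdot v)^5\gamma$ is entire. By Cauchy's estimates for the derivatives of $\delta$ and $\mu_0$, it is bounded by $C\lambda^2\exp(S+C|z|^2)$. After normalization, Lemma \ref{lem:zeros} applies to it with $S+O(\log S)$ in place of $S$. So $\gamma$ has $m\le(2+o(1))S/\log S$ zeros $t_1,\ldots,t_m$ in $[0,1]$. Let $p$ be the polynomial of Lemma \ref{lem:sign} for these points. By property (ii), $\tilde p\gamma$ does not change sign. Replacing $p$ by $-p$ if necessary, and using the last assertion of Lemma \ref{lem:zeros}, we obtain
\begin{equation}\label{eq:positive}
\tilde p\gamma\ge0\ \text{ on }[0,1],\qquad\int_0^1\tilde p\gamma\ge e^{-o(S)} .
\end{equation}

\emph{Step 3: the test polynomial.} Expand $G_*$ of \eqref{eq:tube} in a tensor Chebyshev series on a cube containing $\Gamma$, and let $G$ be its truncation at total degree $\sqrt S$. The coefficients decay faster than any power. Hence for large $S$ the map $G$ and its first two derivatives are within $\lambda^{-3}$ of those of $G_*$ on $\Gamma$. The coordinates of $G$ satisfy $|G_i|_1\le C^{\sqrt S}$. Put
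\[
q=\theta_0+\lambda\,\theta_1\cdot G+\lambda^2\,G\cdot\theta_2G,\qquad\psi=pq .
\]
Along $\Gamma$,
\[
q=\theta_0+O(\lambda^{-2}),\qquad\nabla q=\lambda N\theta_1+O(\lambda^{-1}),\qquad\nabla^2q=2\lambda^2N\theta_2N+O(\lambda).
\]
The boundary term in \eqref{eq:parts} vanishes by property (iii). Since $Nb=b$ and $NT^\perp N=T^\perp$, the product rule shows that the integrand in \eqref{eq:parts} equals
\[
\tilde p\gamma+O\big\{J_p\,(\lambda^{-2}|a'|+|b|+\lambda|T^\perp|)\big\}=\tilde p\gamma+O(\lambda^{-1}J_p|V|).
\]
With $U=J_p^2|V|^2$, it follows that
\begin{equation}\label{eq:error}
\Big|\Lambda(\psi)-\int_0^1\tilde p\gamma\Big|\le C\lambda^{-1}\norm U^{1/2}.
\end{equation}

\emph{Step 4: the error is smaller than the main term.} The function $U$ is a sum of squares of functions holomorphic on $\Omega$, and for large $S$ it is bounded there by $e^{3S}$. Also $\norm U\ge e^{-o(S)}$ by \eqref{eq:positive}. By Lemma \ref{lem:markov}, $U\ge\norm U/2$ on an interval $I$ of length $cS^{-2}$. Let $X$ be the union of $X_1$ and the $\zeta$-neighborhood of $\{0,1,t_1,\ldots,t_m\}$. Its measure is $O(S^{-3})$, so it covers at most half of $I$. Outside $X$, property (iv) gives
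\[
\tilde p\gamma=|\tilde p|\,|\gamma|\ge cS^{-2}\zeta^{2k}J_p\cdot\zeta|V|=cS^{-8k-6}U^{1/2}.
\]
Since $\tilde p\gamma\ge0$ everywhere, $\int_0^1\tilde p\gamma\ge cS^{-8k-8}\norm U^{1/2}$. By the choice of $\lambda$, \eqref{eq:error} and \eqref{eq:positive} yield $\Lambda(\psi)\ge\frac12\int_0^1\tilde p\gamma\ge e^{-o(S)}$. Finally $\deg\psi\le\alpha m+C+2\sqrt S$ and $|\psi|_1\le e^{o(S)}$, and we divide $\psi$ by $|\psi|_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inv}}

Fix $\alpha>1/D$. Put $\delta=(\mu-\mu_0)/\epsilon$, $T=(\Sigma-\Sigma_0)/\epsilon$ and $S=(1+s)\log(1/\epsilon)$. Let $\psi$ be given by Lemma \ref{lem:linear}, and let the integer $K=(2\alpha+o(1))S/\log S$ bound its degree. Define the polynomial
\[
H(y)=\exp(-\tfrac12\Sigma_0\cdot\nabla^2)\psi(y)=\mbox{E}\,\psi(y+i\Sigma_0^{1/2}Z),\qquad Z\sim\mbox{N}_d(0,I).
\]
Convolution with $\phi_\Sigma$ acts on polynomials as $\exp(\frac12\Sigma\cdot\nabla^2)$. Therefore
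\[
\int Hf_{\mu,\Sigma}=\int_0^1\{\exp(\tfrac\epsilon2T\cdot\nabla^2)\psi\}(\mu_0(x)+\epsilon\delta(x))\,dx .
\]
We have $|T\cdot\nabla^2p|_1\le K^2|p|_1$ when $\deg p\le K$, and $\epsilon K^2\to0$. Expanding in $\epsilon$ gives
\begin{equation}\label{eq:expand}
\int H(f_{\mu,\Sigma}-f_0)=\epsilon\Lambda(\psi)+O(C^K\epsilon^2).
\end{equation}
Since $C^K=e^{o(S)}$, the right side has modulus at least $\epsilon^{1+o(1)}$. On the other hand, $|H(y)|\le\mbox{E}(1+|y|+C|Z|)^K$, so $\int H^2(f_{\mu,\Sigma}+f_0)\le C^KK^K$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:expand} has modulus at most
\[
h(f_{\mu,\Sigma},f_0)\,C^KK^{K/2}=h(f_{\mu,\Sigma},f_0)\,e^{(\alpha+o(1))S}.
\]
Thus $h(f_{\mu,\Sigma},f_0)\ge\epsilon^{1+(1+s)\alpha+o(1)}$. Taking $\alpha$ close to $1/D$ completes the proof. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}

To apply Theorem \ref{thm:inv} we need a rate for the density and a crude first rate for the parameters. Both are proved in the Appendix. The density rate follows the arguments of \citet{GV01} and \citet{VZ09}, and is of the kind found in Section 7 of \citet{PBD}.

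\begin{lem}\label{lem:hell}
There is $t_0\ge1$ such that, with $B_n=(\log n)^{t_0}$, the following limits hold in $P_0$-probability.
\begin{enumerate}
\item[(i)] $\Pi\big(\mu,\check\mu\in\cE(B_n),\ h(f_{\mu,\Sigma},f_0)\le B_n^3/\sqrt n\mid Y^{(n)}\big)\to1$.
\item[(ii)] Let $E_n$ be sets of values of $(A,\mu,\Sigma)$, possibly depending on $Y^{(n)}$, such that $\int P_{\mu,\Sigma}\{(A,\mu,\Sigma)\in E_n\}\,d\Pi=o(e^{-3B_n})$. Then $\Pi(E_n\mid Y^{(n)})\to0$.
\end{enumerate}
\end{lem}

The prior does not force $\mu$ to be one-to-one. The next lemma excludes, in particular, functions that travel back and forth along $\Gamma$.

\begin{lem}\label{lem:crude}
There is $c>0$ such that, for all large $n$, the conditions $\mu\in\cE(B_n)$ and $h(f_{\mu,\Sigma},f_0)\le n^{-1/3}$ imply $\rho(\mu,\mu_0)+|\Sigma-\Sigma_0|\le(\log n)^{-c}$.
\end{lem}

Consider $(\mu,\Sigma)$ in the event of Lemma \ref{lem:hell}(i). After reflecting $\mu$ if necessary, Lemma \ref{lem:crude} gives $\epsilon=\norm{\mu-\mu_0}+|\Sigma-\Sigma_0|\le(\log n)^{-c}$. We may assume $\epsilon>0$. For large $n$ we have $\mu-\mu_0\in\cE(2B_n)$, and $2B_n\le\epsilon^{-s}$ for a fixed large $s$. Theorem \ref{thm:inv} then gives $\epsilon\le n^{-c'}$ for some $c'>0$. It follows that $2B_n\le\epsilon^{-s}$ for every fixed $s>0$ and all large $n$. A second application of Theorem \ref{thm:inv}, with $\kappa=s$, yields
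\[
\epsilon^{1+(1+s)/D+s}\le B_n^3/\sqrt n .
\]
As $s>0$ is arbitrary, $\epsilon\le n^{-r+o(1)}$ uniformly on the event. \qed

\section{The lower bound}\label{sec:low}

We use moment matching to find a direction in which neither the prior nor the likelihood changes appreciably. A small ball around $\mu_0$ then has many disjoint translates of comparable posterior mass.

Fix $\kappa>0$ and an integer $j_0\ge1$. Put $\epsilon_n=n^{-r-\kappa}$ and
\[
\cN_n=\{(A,\mu,\Sigma):\norm{\mu-\mu_0}<\epsilon_n/2,\ \ \Sigma_0/2\preceq\Sigma\preceq2\Sigma_0\}.
\]
Let $\mathcal Y_n=\{y:|y|\le C_1\sqrt{\log n}\}$. We take $C_1$ so large that $f_{\mu,\Sigma}$ has mass at most $n^{-2}$ outside $\mathcal Y_n$ whenever $\norm{\mu-\mu_0}\le1$ and $\Sigma\preceq2\Sigma_0$.

\begin{lem}\label{lem:direction}
For large $n$ there is $\delta_n$ with $\norm{\delta_n}=\epsilon_n$ and $\norm{\delta_n}_{\HH_A}\le n^{-\kappa/2}$ for all $A\in[A_-,A_+]$, such that
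\[
\Big|\frac{f_{\mu+j\delta_n,\Sigma}(y)}{f_{\mu,\Sigma}(y)}-1\Big|\le n^{-(1+\kappa)/2}
\]
for all $(A,\mu,\Sigma)\in\cN_n$, $y\in\mathcal Y_n$ and $1\le j\le j_0$.
\end{lem}

\begin{proof}
Let $K=1+\lfloor(1-2r)\log n/\log\log n\rfloor$ and $m=\dim\mathcal W_K$. Then $K^{K/2}=n^{1/2-r+o(1)}$. If $D<\infty$, then $m=(D+o(1))K$ and $\sqrt{m!}=n^{r+o(1)}$, because $D(1/2-r)=r$. If $D=\infty$, then $K=1$ and $m$ is bounded.

Take $A=A_-$ in \eqref{eq:series}. The span of $e_0,\ldots,e_m$ contains a function $\beta$ with $\norm\beta=\epsilon_n$ that is orthogonal to $\mathcal W_K$ in $L_2[0,1]$. Put $\delta_n=(\beta,0,\ldots,0)^T$. The coefficients of a polynomial of degree $m$ are at most $C^m$ times its supremum on $[0,1]$. Applied to $e^{A_-x^2}\beta(x)$, this gives
\[
\norm{\delta_n}_{\HH_{A_-}}\le C^m\sqrt{m!}\,\epsilon_n\le n^{-\kappa+o(1)},
\]
and \eqref{eq:nest} gives the bound for the other values of $A$.

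Let $k_y(u)$ be the derivative in $u_1$ of $\exp(y\cdot\Sigma^{-1}u-u\cdot\Sigma^{-1}u/2)$. Then
\begin{align*}
\frac{f_{\mu+j\delta_n,\Sigma}(y)-f_{\mu,\Sigma}(y)}{\phi_\Sigma(y)}
&=\int_0^j\!\!\int_0^1k_y(\mu(x)+t\delta_n(x))\,\beta(x)\,dx\,dt\\
&=j\int_0^1k_y(\mu_0(x))\,\beta(x)\,dx+O(\epsilon_n^2e^{C|y|}).
\end{align*}
By orthogonality, in the last integral we may subtract from $k_y$ its Taylor polynomial of degree $K$ at $u=0$. Apply Cauchy's estimate to $z\mapsto k_y(z\mu_0(x))$ on $|z|=2\sqrt K$. It bounds the Taylor remainder by $K^{-K/2}\exp\{C(\sqrt K|y|+K)\}$. On $\mathcal Y_n$ the exponential factor is $n^{o(1)}$, since $K=o(\log n)$. Also $f_{\mu,\Sigma}(y)\ge\phi_\Sigma(y)e^{-C(1+|y|)}$. Since $r\ge1/4$, the quantity in the lemma is at most
\[
n^{o(1)}(\epsilon_nK^{-K/2}+\epsilon_n^2)\le n^{-1/2-\kappa+o(1)}.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}

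Let $\cL_n(\mu,\Sigma)=\prod_i(f_{\mu,\Sigma}/f_0)(Y_i)$. By the Cameron--Martin formula, applied given $A$,
\begin{equation}\label{eq:CM}
\int_{\cN_n+j\delta_n}\cL_n\,d\Pi=\int_{\cN_n}\cL_n(\mu+j\delta_n,\Sigma)\exp\big(-jZ_n-\tfrac12j^2\norm{\delta_n}^2_{\HH_A}\big)\,d\Pi .
\end{equation}
Here the translation acts on $\mu$, and $Z_n=Z_n(A,\mu)$ has prior law $\mbox{N}(0,\norm{\delta_n}_{\HH_A}^2)$ given $A$. Thus $\Pi(|Z_n|>1/j_0)\le2\exp(-cn^\kappa)$.

For a parameter in $\cN_n$, put $l_j=1_{\mathcal Y_n}\log(f_{\mu+j\delta_n,\Sigma}/f_{\mu,\Sigma})$. By Lemma \ref{lem:direction}, $|l_j|\le2n^{-(1+\kappa)/2}$ and
\[
\int l_jf_{\mu,\Sigma}=\int_{\mathcal Y_n}(f_{\mu+j\delta_n,\Sigma}-f_{\mu,\Sigma})+O(n^{-1-\kappa})=o(1/n).
\]
Hoeffding's inequality gives $P_{\mu,\Sigma}\{|\sum_il_j(Y_i)|>1\}\le2\exp(-cn^\kappa)$, uniformly over $\cN_n$. Let $E_n$ be the subset of $\cN_n$ on which either $|Z_n|>1/j_0$ or $|\sum_il_j(Y_i)|>1$ for some $j\le j_0$. By Lemma \ref{lem:hell}(ii), $\Pi(E_n\mid Y^{(n)})\to0$ in probability.

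With $P_0$-probability tending to one, all the $Y_i$ lie in $\mathcal Y_n$. On this event, for large $n$, \eqref{eq:CM} gives
\[
\Pi(\cN_n+j\delta_n\mid Y^{(n)})\ge e^{-3}\,\Pi(\cN_n\setminus E_n\mid Y^{(n)})\qquad(1\le j\le j_0).
\]
The translates are disjoint because $\norm{\delta_n}=\epsilon_n$. Hence $\Pi(\cN_n\setminus E_n\mid Y^{(n)})\le e^3/j_0$. As $j_0$ is arbitrary, $\Pi(\cN_n\mid Y^{(n)})\to0$ in probability. By the upper bound, the restriction on $\Sigma$ in $\cN_n$ has posterior probability tending to one. Reflection invariance now gives $\Pi\{\rho(\mu,\mu_0)<\epsilon_n/2\mid Y^{(n)}\}\to0$. Since $\kappa>0$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

Take $\mu_n=\mu_0+\delta_n$. Lemma \ref{lem:direction} gives $nh^2(f_{\mu_n,\Sigma_0},f_0)\le n^{-\kappa}+2/n$, so the total variation distance between the two laws of $Y^{(n)}$ tends to zero. Since $\check\mu_0\neq\mu_0$, we have $\rho(\mu_n,\mu_0)=\epsilon_n$ for large $n$. The events $\{\rho(\hat\mu_n,\mu_0)<\epsilon_n/2\}$ and $\{\rho(\hat\mu_n,\mu_n)<\epsilon_n/2\}$ are then disjoint. Their probabilities under the respective laws add up to at most $1+o(1)$. \qed

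\section{Special cases}\label{sec:special}

\subsection{A draw from the prior is recovered at a nearly parametric rate}

When the truth is a typical path of the prior, the hypotheses on $\mu_0$ and $A$ can be removed.

\begin{thm}\label{thm:ae}
Let $d\ge3$. Let $A$ have any prior on $(0,\infty)$, for example a Gamma prior, and let $\mu$ given $A$ be as in Assumption \ref{ass:mu}. Independently, let $\Sigma$ be inverse-Wishart, or $\sigma^2I$ with $\sigma$ inverse-Gamma. For $\Pi$-almost every $(\mu_0,\Sigma_0)$, the conclusion of Theorem \ref{thm:main} holds with $r=1/2$.

For $d=2$ and $d=1$ it holds with $r=1/2$ and $r=1/4$ respectively, for $\Pi$-almost every $(\mu_0,\Sigma_0)$ that satisfies Assumption \ref{ass:simple}.
\end{thm}

\begin{proof}
Draw $(A_0,\mu_0,\Sigma_0)$ from $\Pi$ and condition on $A_0$. Assumption \ref{ass:entire} holds by \eqref{eq:growth}. A $C^1$ Gaussian field with non-degenerate marginals almost surely has no zero if the dimension of its values exceeds that of its index \citep[Lemma 11.2.10]{AT}. For $d\ge3$, apply this to $\mu_0'$ and to $\mu_0(s)-\mu_0(t)$ on compact subsets of $\{s<t\}$. This gives Assumption \ref{ass:simple}.

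The series \eqref{eq:series} defines a stationary process on all of $\R$. The Gaussian sequence $(\mu_0(j))_{j\in\mathbb Z}$ has covariances tending to zero, so it is ergodic and almost surely dense in $\R^d$. A polynomial that vanishes on $\Gamma$ vanishes on $\mu_0(\R)$ by analyticity, and is therefore zero. Hence $\dim\mathcal W_L=\binom{L+d}{d}$. This gives $D=\infty$ for $d\ge2$ and $D=1$ for $d=1$.

Let $I_j=[1/j,j]$. Almost surely $\Pi(A_0\le A\le j)>0$ for all large $j$. For these $j$, Theorem \ref{thm:main} applies to the prior conditioned on $A\in I_j$, and so describes the posterior conditioned on $A\in I_j$. Under the joint law of parameters and data, $\Pi(A\notin I_j\mid Y^{(n)})$ is a martingale in $n$ with mean $\Pi(A\notin I_j)$. By Doob's maximal inequality and monotonicity in $j$,
\[
\sup_n\Pi(A\notin I_j\mid Y^{(n)})\to0\qquad(j\to\infty)
\]
almost surely. By Fubini's theorem this holds $P_0$-almost surely for almost every truth, which removes the conditioning.
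\end{proof}

\subsection{Explicit curves}

Each of the following functions satisfies Assumptions \ref{ass:simple} and \ref{ass:entire} for every $A_0>0$.
\[
\begin{array}{llcc}
\text{curve}&\mu_0(x)&D&\rho(\mu,\mu_0)\\ \hline
\text{segment}&(x,0)&1&n^{-1/4+o(1)}\\
\text{circular arc}&(\cos x,\sin x)&2&n^{-1/3+o(1)}\\
\text{twisted cubic}&(x,x^2,x^3)&3&n^{-3/8+o(1)}\\
\text{power curve}&(x,x^j)&j&n^{-j/(2j+2)+o(1)}\\
\text{sine curve}&(x,\sin x)&\infty&n^{-1/2+o(1)}
\end{array}
\]
Every exponent in \eqref{eq:degree} thus occurs in the plane, under a single prior. The exponent depends only on the set $\Gamma$, and not on its parametrization or on $\Sigma_0$. For $d=1$ an increasing $\mu_0$ is the quantile function of the mixing measure, and it is learned at rate $n^{-1/4+o(1)}$.

\subsection{The mixing measure and the latent curve}

The Hausdorff distance between $\mu([0,1])$ and $\Gamma$ is at most $\rho(\mu,\mu_0)$, so it inherits the upper bound. The Wasserstein distances $W_p$ inherit both bounds.

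\begin{thm}
For $1\le p\le\infty$, Theorem \ref{thm:main} holds with $W_p(\nu_\mu,\nu_{\mu_0})$ in place of $\rho(\mu,\mu_0)$.
\end{thm}

\begin{proof}
Coupling through the latent variable gives $W_1\le W_p\le\rho$. With posterior probability tending to one, after a reflection, $\rho=\norm{\mu-\mu_0}\in[n^{-1},n^{-1/5}]$ and $\mu-\mu_0\in\cE(2B_n)$. Apply Lemma \ref{lem:linear} with $\alpha=2$, $\delta=(\mu-\mu_0)/\rho$, $T=0$ and $S=\log(2B_n/\rho)$. The resulting $\psi$ has degree $o(\log n)$, so its first two derivatives are at most $n^{o(1)}$ on a fixed ball containing both curves. Hence
\[
n^{o(1)}W_1(\nu_\mu,\nu_{\mu_0})\ge\Big|\int\psi\,d(\nu_\mu-\nu_{\mu_0})\Big|\ge\rho|\Lambda(\psi)|-n^{o(1)}\rho^2\ge n^{-o(1)}\rho.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

Under the squared exponential prior, the posterior of a one-factor NL-LVM separates the latent curve from fixed Gaussian noise at a polynomial rate. Lemma \ref{lem:hell} gives the same nearly parametric density rate for all the curves considered here. The differences between them appear only when one asks for the transfer function.

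The results have several limits. The truth must be as smooth as the prior, so there is no conflict with the logarithmic lower bounds over classes of finite smoothness. The statements are pointwise in $\mu_0$, and the factor $n^{o(1)}$ is not quantified. A curve very close to a segment will behave like a segment until $n$ is large. For an unbounded prior on $A$ we have covered almost every truth, but not every truth. Curves with double points or cusps are not covered.

The main open case is that of two or more latent variables. The transfer function is then determined only up to volume-preserving changes of the latent coordinates, and the sign changes in Lemma \ref{lem:sign} become hypersurfaces. We do not know whether the degree still determines the exponent in that case.

\appendix
\section{Appendix}

The inequalities of Markov, Remez and Chebyshev used below can be found in \citet{BE}.

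\subsection{Proof of Lemma \ref{lem:markov}}
The set $\Omega$ contains a closed elliptical region with foci $0$ and $1$. The $i$th Chebyshev coefficient of $F$ on $[0,1]$ is therefore at most $2e^SMR^{-i}$, for a fixed $R>1$. The $j$th derivative of the $i$th Chebyshev polynomial is at most $(2i^2)^j$ on $[0,1]$. Truncation at degree $\lceil CS\rceil$ thus leaves a remainder that is bounded by $M$, together with its first two derivatives. The truncated series is bounded by $2M$. Markov's inequality $\norm{P'}\le2(\deg P)^2\norm P$ gives the first claim, and the mean value theorem gives the second. \qed

\subsection{Proof of Lemma \ref{lem:zeros}}
Let $R=(S/\log S)^{1/2}$. The maximum principle for the entire function $F/Q$ gives
\[
1=\norm F\le\norm Q\max_{|z|=R}|F/Q|\le\exp(S+c_*R^2)(R-1)^{-m},
\]
which is the bound on $m$. Let $P$ be the Taylor polynomial of $F$ of degree $M=\lceil5S/\log S\rceil$. For large $S$, Cauchy's estimate gives $\norm{F-P}\le2\exp(S+c_*R^2)R^{-M}\le e^{-S}$.

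The Remez inequality states that $\norm P\le(4/|E|)^M\sup_E|P|$ for every $E\subset[0,1]$ of positive measure $|E|$. So $|P|\ge16^{-M}\norm P$ outside a set of measure $1/4$, and there $|F|\ge16^{-M}/4$. Likewise $|Q|\ge16^{-m}\norm Q$ outside a set of measure $1/4$, and $\norm Q\ge4^{-m}$ because $Q$ is monic. Since $M+m=o(S)$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:hell}}
\emph{Prior mass.} For $A\in[A_0,A_+]$, Assumption \ref{ass:entire} gives $|e^{Az^2}\mu_0(z)|\le C_0(1+|z|)^{b_0}e^{A|z|^2}$. Cauchy's estimate on $|z|^2=j/(2A)$ and Stirling's formula show that $\mu_0=\sum_j\theta_je_j$ with $|\theta_j|\le C(1+j)^{b_0/2+1/4}$, uniformly in $A$. Consider the event that $|\xi_j-\theta_j|\le n^{-2}$ for $j\le\log n$ and $|\xi_j|\le j$ for $j>\log n$. Its probability is at least $\exp\{-(\log n)^C\}$. On it $\norm{\mu-\mu_0}=o(1/n)$, since $\norm{e_j}\le C^j/\sqrt{j!}$. With Assumption \ref{ass:Sigma} we obtain, for a suitable $t_0\ge1$,
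\[
\Pi(\norm{\mu-\mu_0}+|\Sigma-\Sigma_0|\le1/n)\ge e^{-B_n}.
\]
On this set $|\log(f_0/f_{\mu,\Sigma})(y)|\le C(1+|y|^2)/n$, because the same bound holds for the Gaussian kernels at each $x$. So the first two $P_0$-moments of $\log(f_0/f_{\mu,\Sigma})$ are at most $\tilde\epsilon_n^2=B_n/n$.

By Lemma 8.1 of \citet{GGV}, $\int\cL_n\,d\Pi\ge e^{-3B_n}$ with $P_0$-probability tending to one. By Fubini's theorem, the $P_0$-expectation of $\int_{E_n}\cL_n\,d\Pi$ is the integral displayed in (ii). Markov's inequality for probabilities proves (ii).

\emph{Sieve.} Let $\mathcal F_n=\{\mu,\check\mu\in\cE(B_n),\ |\Sigma|+|\Sigma^{-1}|\le\exp(B_n^2)\}$. By \eqref{eq:growth}, reflection invariance and Assumption \ref{ass:Sigma}, $\Pi(\mathcal F_n^c)\le C\exp(-cB_n^2)$. By (ii), $\Pi(\mathcal F_n^c\mid Y^{(n)})\to0$. On $\mathcal F_n$,
\[
h^2(f_{\mu_1,\Sigma_1},f_{\mu_2,\Sigma_2})\le\int|f_{\mu_1,\Sigma_1}-f_{\mu_2,\Sigma_2}|\le\exp(CB_n^2)(\norm{\mu_1-\mu_2}+|\Sigma_1-\Sigma_2|).
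\]
The $j$th Taylor coefficient of a member of $\cE(B_n)$ is at most $CB_n2^{-j}$. Discretize $\Sigma$ and the first $C'B_n^2$ coefficients with mesh $\exp(-C'B_n^2)$, for a large constant $C'$. This gives a Hellinger $n^{-1/2}$-net of the corresponding densities, with log-cardinality $O(B_n^4)$.

Theorem 2.1 of \citet{GV01} gives the Hellinger rate $\max(\bar\epsilon_n,\tilde\epsilon_n)$ under three conditions. The sieve must have $\bar\epsilon_n$-entropy $O(n\bar\epsilon_n^2)$. Its complement must have prior mass $O(e^{-5n\tilde\epsilon_n^2})$. The set where the two moments above are at most $\tilde\epsilon_n^2$ must have prior mass at least $e^{-n\tilde\epsilon_n^2}$. All three hold with $\bar\epsilon_n=B_n^2/\sqrt n$, and (i) follows. \qed

\subsection{Proof of Lemma \ref{lem:crude}}
Let $Y\sim f_{\mu,\Sigma}$ and $Y_0\sim f_0$. Their laws differ by at most $n^{-1/3}$ in total variation. Put $\ell=\log\log n$.

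\emph{Step 1: size of $\mu$.} Let $M$ be the largest supremum norm of a coordinate of $\mu$, and suppose $M\ge1$. By Lemma \ref{lem:markov} with $S=C\ell$, that coordinate has modulus at least $M/2$ on an interval of length $c\ell^{-2}$. By symmetry of the noise, $P(|Y|\ge M/2)\ge c\ell^{-2}/2$, whereas $P(|Y_0|\ge M/2)\le C/M^2$. So in every case $M\le C\ell$. Lemma \ref{lem:markov} then gives $\norm{\mu'}+\norm{\mu''}\le C\ell^5$.

\emph{Step 2: the covariance.} For a unit vector $e$, put $\sigma^2=e\cdot\Sigma e$ and $\sigma_0^2=e\cdot\Sigma_0e$. Let $\bar\Phi$ be the standard normal tail function, define $R$ by $\bar\Phi(R)=n^{-1/4}$, and put $M_1=\norm\mu+\norm{\mu_0}$. Comparing the probabilities that $e\cdot Y$ and $e\cdot Y_0$ exceed $\sigma_0R\pm\norm{\mu_0}$ gives
\[
\bar\Phi\Big(\frac{\sigma_0R+M_1}{\sigma}\Big)\le2n^{-1/4},\qquad\bar\Phi\Big(\frac{\sigma_0R-M_1}{\sigma}\Big)\ge\frac12n^{-1/4}.
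\]
For large $n$ the first argument is therefore at least $R-1$, and the second is at most $R+1$. Hence $|\sigma-\sigma_0|\le C\ell/\sqrt{\log n}$ uniformly in $e$, and $|\Sigma-\Sigma_0|\le u:=(\log n)^{-1/3}$.

\emph{Step 3: the mixing measure.} Write $\nu=\nu_\mu$ and $\nu_0=\nu_{\mu_0}$. For $|\xi|^2\le1/u$, their Fourier transforms satisfy
\[
|\hat\nu(\xi)e^{-\xi\cdot(\Sigma-\Sigma_0)\xi/2}-\hat\nu_0(\xi)|\le2n^{-1/3}e^{C/u}\le u .
\]
So $|\hat\nu(\xi)-\hat\nu_0(\xi)|\le Cu(1+|\xi|^2)$ for these $\xi$, and trivially for all others. By Fourier inversion, $|\int\chi\,d(\nu-\nu_0)|\le Cu\norm\chi_{C^{d+3}}$ for smooth $\chi$ supported in a fixed ball. Put $\omega=u^{1/(d+5)}$ and let $E^\omega$ be the $\omega$-neighborhood of a set $E$. Take for $\chi$ a mollified indicator that equals $1$ on $E$ and $0$ outside $E^\omega$. For Borel subsets $E$ of a fixed large ball we get
\begin{equation}\label{eq:prok}
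\nu(E)\le\nu_0(E^\omega)+\omega,\qquad\nu_0(E)\le\nu(E^\omega)+\omega .
\end{equation}
With $E=\Gamma$, this shows that $\mu(x)\in\Gamma^\omega$ outside a set of measure $\omega$. Hence every $\mu(x)$ is within $\omega+2\omega\norm{\mu'}\le\sqrt\omega$ of $\Gamma$.

\emph{Step 4: the parametrization.} Put $\tau=g\circ\mu$, with $g$ from \eqref{eq:tube}. Then $\norm{\tau''}\le C\ell^{10}$. Since $g$ is Lipschitz and $g\circ\mu_0$ is the identity, \eqref{eq:prok} gives, for every interval $I$,
\begin{equation}\label{eq:leb}
\operatorname{Leb}\{x\in[0,1]:\tau(x)\in I\}\le\operatorname{Leb}(I\cap[0,1])+C\omega .
\end{equation}
If $\tau'$ had a zero in $[0,1]$, then $\tau$ would map an interval of length $\sqrt\omega$ into one of length $C\ell^{10}\omega$. This contradicts \eqref{eq:leb} for large $n$. So $\tau$ is strictly monotone, and after reflecting $\mu$ we may take it to be increasing. Let $\bar\tau$ be $\tau$ clipped to $[0,1]$. Applying \eqref{eq:leb} to $(-\infty,\tau(x)]$ and $[\tau(x),\infty)$ gives $|\bar\tau(x)-x|\le C\omega$. If $\mu_0(t)$ is a point of $\Gamma$ nearest to $\mu(x)$, then $|\bar\tau(x)-t|\le C\sqrt\omega$. Thus $|t-x|\le C\sqrt\omega$, and $|\mu(x)-\mu_0(x)|\le C\sqrt\omega$. \qed

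\end{document}
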